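\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,enumerate,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distributed Optimization with Linear and Quadratic Subproblems: Limits of Mixed-Projection Schemes in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection-free methods for distributed optimization replace quadratic subproblems by linear ones, at the price of a slower rate. We determine what can be gained by using both. Let the cost be $\kappa$-smooth and $\mu$-strongly convex with $0\le\mu\le\kappa/2$. Let the constraint set have diameter at most $D$ and be accessible only through minimizers of subproblems. In sufficiently high dimension, the best worst-case error after $K$ rounds of linear programs and $P$ rounds of convex quadratic programs is $\kappa D^2\exp(-\Theta(P\sqrt{\mu/\kappa}))/(K+P^2)$, up to a constant factor. The lower bound holds for randomized schemes in which all agents solve subproblems in parallel, choose the Hessians freely, communicate without limit, and know the cost, which is an explicit separable function. Thus, without strong convexity, no mixture improves on the better of the two pure methods by more than a constant factor. With a different cost, the bound also holds for subproblems from any fixed finite library of differentiable convex functions, such as convex polynomials of bounded degree and precision. For a fixed number of agents with private constraint sets, we also obtain the optimal order of the disagreement in high dimension.
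\end{abstract}

\section{Introduction}
In constrained distributed optimization, agents usually reach the constraint set by solving a subproblem over it. Projection-based methods \cite{nedic} solve a quadratic program (QP) at each step. Frank--Wolfe (FW) methods \cite{fw,jaggi} solve a linear program (LP), which is much cheaper on many sets \cite{cp}. Distributed FW methods were developed in discrete time in \cite{wai}, and in continuous time over weight-balanced digraphs by Chen, Yi, Hong and Chen \cite{chen}.

The cheaper step has a cost. For smooth convex problems, $K$ LPs give an error of order $1/K$, whereas $P$ projections give $1/P^2$ with acceleration \cite{nesterov,fista}. The authors of \cite{chen} compare the two kinds of subproblem experimentally, and close by suggesting schemes that mix them for problems with different constraints. This raises a basic question. Can a few expensive QPs make many cheap LPs more effective?

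Existing theory treats the two resources separately. For LPs alone, the rate $1/K$ is optimal in high dimension \cite{jaggi,lan}. Recent lower bounds cover smooth or strongly convex sets and randomized methods \cite{gl,pok1,pok2}. Conditional gradient sliding \cite{cgs} saves gradients but not LPs. For proximal oracles in the Euclidean metric, lower bounds were given in \cite{ws}, and weak proximal oracles are studied in \cite{garber}. Other works reduce the number of projections by using an explicit description of the set \cite{mahdavi} or by smoothing \cite{mopes}. A single approximate projection can replace an LP \cite{hu}. Parallel LPs accelerate FW with dimension-dependent constants \cite{dubois}, and logarithmically many LPs suffice in fixed dimension \cite{hwp}.

These results do not answer the question. The classical hard instance for LPs asks for the point of a simplex nearest to the origin, and one projection solves it. The classical hard instances for accelerated methods are quadratic, and one QP with the right Hessian solves them. Such Hessians are used in practice by proximal Newton methods \cite{lss}. We know of no earlier lower bound for mixed schemes, or for arbitrary QPs when the cost is known.

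\subsection*{Contributions}
We prove that, in high dimension, the optimal error after $K$ rounds of LPs and $P$ rounds of convex QPs has the form
$$\kappa D^2\,\frac{\exp\big(-\Theta(P\sqrt{\mu/\kappa})\big)}{K+P^2},\qquad 0\le\mu\le\kappa/2,$$
up to a constant factor (Theorem~\ref{t1}). The lower bound is proved on polytopes, for a known cost that penalizes negative coordinates. It allows randomization, arbitrary real Hessians, and $N$ subproblems per round. The required dimension is polynomial in $\log N$ and in the reciprocal of the relative error. For $\mu=0$, the result says that $P$ QPs are worth $P^2$ LPs and that the two contributions merely add.

We then show that, for a suitable known cost, no fixed finite library of differentiable convex subproblems does better than Euclidean projections (Theorem~\ref{t2}). The required dimension depends only doubly logarithmically on the size of the library. Finally, for private sets and individual budgets $(K_i,P_i)$, the optimal disagreement in high dimension is of order $D/\min_i(K_i+P_i^2)^{1/2}$, up to a factor $\sqrt N$ (Theorem~\ref{t3}).

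The upper bounds are assembled from known methods, and the contribution lies in the lower bounds. We borrow the chain of \cite{nesterov,ws}, the averaging obstruction of \cite{jaggi,lan}, and the use of random directions with decreasing offsets from \cite{nem,ws,dg}. Two ingredients are new. Each link of the chain is screened by its own decoys, which absorb LPs. Consecutive links are tied by a nonlinear rule, which a QP cannot follow.

\subsection*{Paper Organization}
Section~\ref{s2} defines the model and gives the schemes that attain the upper bounds. Section~\ref{s3} proves the three theorems, Section~\ref{s4} draws some consequences, and Section~\ref{s5} discusses what remains open. The appendix contains the proofs of four lemmas.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the unit ball, and $\Pi_\Omega$ for the Euclidean projection onto $\Omega$. The operations $|x|$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$ act coordinatewise. The support function of $X$ is $h_X(g)=\max_{x\in X}\ip gx$. In bounds, $c$ and $C$ denote positive universal constants, which may change from line to line.

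\section{Distributed Mixed-Projection Schemes}\label{s2}
\subsection{Problem Formulation}
As in \cite{chen}, $N$ agents on a digraph $\mathcal G$ hold costs $f_i$ and solve
\begin{equation}\label{prob}
F^*=\min_{x\in\Omega}F(x),\qquad F=\frac1N\sum_{i=1}^Nf_i .
\end{equation}

\begin{assumption}\label{a1}\
\begin{itemize}
\item $\Omega\subset\R^n$ is compact and convex with diameter at most $D$, and a point $x^0\in\Omega$ is given.
\item Each $f_i$ is convex with $\kappa$-Lipschitz gradient on $\R^n$, and $F$ is $\mu$-strongly convex, where $0\le\mu\le\kappa/2$.
\item $\mathcal G$ is strongly connected.
\end{itemize}
\end{assumption}

The agents know $\kappa,\mu,D$ and $x^0$. They learn more about $\Omega$ only by submitting a function
\begin{equation}\label{q}
q(x)=\tfrac12x^{\rm T}Ax+p^{\rm T}x,\qquad A\succeq0,
\end{equation}
to an oracle, which returns some minimizer of $q$ over $\Omega$. In one \emph{round}, each agent may submit one function. The round is \emph{linear} if $A=0$ in all of them.

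A \emph{$(K,P)$-scheme} uses at most $K$ linear rounds and $P$ other rounds, in any adaptively chosen order. It may be randomized, and between rounds it may compute and communicate without limit. The \emph{error} of its output $\hat x\in\R^n$ is $F(\Pi_\Omega\hat x)-F^*$. For a feasible output this is the usual error, and an infeasible output receives a free projection.

Throughout, $K,P\ge0$ are integers with $K+P\ge1$, and
$$\mathcal R_a=\frac{\exp(-aP\sqrt{\mu/\kappa})}{K+P^2}.$$

\subsection{A Two-Stage Scheme}
In Algorithm~\ref{alg1}, one agent solves all the subproblems. It collects each gradient of $F$ along an in-tree of $\mathcal G$ and broadcasts the next point along an out-tree.

\begin{algorithm}[H]
\caption{Two-stage scheme for a common set}\label{alg1}
\textbf{Stage 1.} If $K\ge P^2$, take $K$ FW steps from $x^0$:
$$v^k\in\arg\min_{v\in\Omega}\ip{\nabla F(x^k)}{v},\quad x^{k+1}=x^k+\tfrac{2}{k+2}(v^k-x^k).$$
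Otherwise take $\lceil P/2\rceil$ steps of the accelerated projected gradient method \cite{fista} with step size $1/\kappa$.

\textbf{Stage 2.} If $\mu>0$, restart with $y^0=x^0$ equal to the result of Stage 1 and take $\lfloor P/2\rfloor$ steps
\begin{align*}
x^{k+1}&=\Pi_\Omega\big(y^k-\nabla F(y^k)/\kappa\big),\\
y^{k+1}&=x^{k+1}+\tfrac{\sqrt\kappa-\sqrt\mu}{\sqrt\kappa+\sqrt\mu}(x^{k+1}-x^k).
\end{align*}
Return the last iterate $x^k$.
\end{algorithm}

\subsection{Different Constraints}
We also consider constrained consensus \cite{nedic}. Here $N\ge2$, and agent $i$ has its own compact convex set $\Omega_i$ of diameter at most $D$ and a point $x_i^0\in\Omega_i$. The sets have a common point. Agent $i$ may solve $K_i$ LPs and $P_i$ convex QPs over $\Omega_i$, and must return $x_i\in\Omega_i$. The aim is to make $\max_{i,j}\|x_i-x_j\|$ small. Put $\Gamma=\min_i(K_i+P_i^2)$ and assume $\Gamma\ge1$.

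Algorithm~\ref{alg2} is conditional gradient sliding \cite{cgs}, with the inner solver chosen separately by each agent. The averages are computed along trees as before.

\begin{algorithm}[H]
\caption{Scheme for private sets, agent $i$}\label{alg2}
Set $z_i^0=x_i^0$ and $T=\lfloor\sqrt{\Gamma/15}\rfloor$. For $k=1,\dots,T$, with $\omega_k=2/(k+1)$, put
$$y_i^k=(1-\omega_k)x_i^{k-1}+\omega_kz_i^{k-1},\quad g_i^k=y_i^k-\tfrac1N\textstyle\sum_jy_j^k.$$
Find $z_i^k\in\Omega_i$ such that, for all $v\in\Omega_i$,
\begin{equation}\label{inner}
\ip{g_i^k+\tfrac2k(z_i^k-z_i^{k-1})}{z_i^k-v}\le D^2/(kT).
\end{equation}
Use one projection if $P_i\ge T$, and FW steps otherwise. Set $x_i^k=(1-\omega_k)x_i^{k-1}+\omega_kz_i^k$. Return $x_i^T$.
\end{algorithm}

\section{Complexity Analysis}\label{s3}
\subsection{Linear and Quadratic Subproblems}

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, the following hold.
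\begin{enumerate}[i).]
\item Algorithm~\ref{alg1} is a $(K,P)$-scheme with error at most $53\,\kappa D^2\mathcal R_{1/2}$.
\item Let $n\ge C\mathcal R_{23}^{-C}\log^2(2N)$, and let every $f_i$ be the known function
\begin{equation}\label{F}
F(x)=\frac{\kappa-\mu}{2}\|x_-\|^2+\frac\mu2\|x\|^2 .
\end{equation}
For every randomized $(K,P)$-scheme there are a polytope $\Omega$ of diameter at most $D$, a point $x^0\in\Omega$, and an oracle for $\Omega$, such that the error is at least $c\,\kappa D^2\mathcal R_{23}$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

We first describe the hard sets, at the scale $D=6$. Put $\gamma=\mu/(\kappa-\mu)\in[0,1]$, define $\theta\ge0$ by $\cosh\theta=1+2\gamma$, and set
\begin{gather*}
J=2(P+1),\qquad L=J+1,\\
b=\lfloor K/(P+1)\rfloor+1,\qquad m=J(b+1),\\
\varepsilon=\frac{e^{-4\theta L}}{12L^2+24Jb},\quad
\delta=\frac{\varepsilon}{6(m+1)},\quad
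\eta=\frac1{\lceil100L/\delta\rceil}.
\end{gather*}
We have $\theta\le2\sqrt\gamma\le\sqrt{8\mu/\kappa}$, so $4\theta L\le23P\sqrt{\mu/\kappa}+24$. Also $Jb\le2(K+P+1)$. Hence
\begin{equation}\label{par}
\varepsilon\ge c\mathcal R_{23},\qquad m,\ 1/\eta\le C\mathcal R_{23}^{-C}.
\end{equation}

Split the coordinates into blocks $t=0,\dots,m$, each a copy of $\R^{2s}$, where $s$ is chosen later. Block $t$ holds two orthogonal vectors $u_t,w_t$ of norm $\sqrt2$. The blocks $t_j=j(b+1)$, $0\le j\le J$, are called \emph{links}, and the other $Jb$ blocks are \emph{decoys}. Write $\bar u_j=u_{t_j}$ and $\bar w_j=w_{t_j}$.

For a number $0<\rho\le L^{-1/2}$, let $Y_0=\{\rho\bar u_0\}$ and
\begin{align*}
Y_j&=Y_{j-1}+[0,\rho](\bar w_{j-1}+\bar u_j),&&1\le j\le J,\\
X_j&=Y_{j-1}+[0,\rho]\bar w_{j-1},&&1\le j\le J+1.
\end{align*}
Arrange these sets in one sequence:
$$Z_t=\begin{cases}Y_j,&t=t_j,\\ X_j+u_t,&t_{j-1}<t<t_j,\\ X_{J+1},&t=m+1.\end{cases}$$
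Fix a polytope $S$ with $(1-\eta^2/2)\mathbb B\subseteq S\subseteq\mathbb B$. With $\delta_r=(m+1-r)\delta$, define
$$\Omega_t=\conv\bigcup_{r\le t}(Z_r+\delta_rS),\quad \Omega=\Omega_{m+1},\quad x^0=\rho\bar u_0 .$$
Every point of a set $Z_t$ has norm at most $\sqrt6$, and $\delta_0\le1/2$. So $\Omega$ is a polytope inside $3\mathbb B$. For $t\le m$, the set $\Omega_t$ depends only on $u_t$ and the pairs $(u_r,w_r)$ with $r<t$.

On the span of the pairs, consider the convex function
$$\Psi\Big(\sum_t(\alpha_tu_t+\beta_tw_t)\Big)=\sum_t\Big[\tfrac12(\alpha_t-\beta_t)_+^2+\gamma(\alpha_t^2+\beta_t^2)\Big].$$
One may think of $u_t$ as a debt and of $w_t$ as its repayment. Link $j$ repays the debt of link $j-1$ and opens a new one. Each of the $b$ decoys in front of it makes the same repayment, but brings a debt that can never be repaid. An LP cannot avoid a decoy that it has not yet seen. A QP can avoid them all, but it cannot find the repayment of the debt that it has just opened.

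The proof uses four lemmas, which are proved in the appendix. The first shows that the end of the chain is needed for a good solution. The second tells when the hidden part of $\Omega$ is irrelevant to a subproblem.

\begin{lemma}\label{l1}
There is $\rho\in(0,L^{-1/2}]$, depending only on $K,P,\gamma$, such that $Z=\conv(Z_0\cup\dots\cup Z_m)$ satisfies
$$\min_Z\Psi-\min_{Z_{m+1}}\Psi\ge3\varepsilon .$$
\end{lemma}

We fix this $\rho$. For $1\le t\le m$, let $H_t$ consist of $w_t$, all $u_r,w_r$ with $r>t$, and also $u_t$ if $t$ is a decoy.

\begin{lemma}\label{l2}
Let $1\le t\le m$, and let $x$ minimize a differentiable convex function $q$ over $\Omega_t$. If $g=-\nabla q(x)$ satisfies
\begin{equation}\label{orth}
|\ip gv|\le25\eta\|g\|\qquad\text{for all }v\in H_t,
\end{equation}
then $x$ minimizes $q$ over $\Omega$.
\end{lemma}

The third lemma says that no linear map, however ill-conditioned, predicts the support of a sparse random sign vector. The fourth reduces all resolvents of a matrix to a finite list.

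\begin{lemma}\label{l3}
There is a universal constant $C_0$ with the following property. Let $d,\ell\ge1$ and $s\ge C_0d\ell^4\eta^{-8}$. Let $\xi\in\{-1,0,1\}^s$ have independent entries, equal to each of $\pm1$ with probability $\eta^2/2$. Fix a subspace $V\subseteq\R^s$ of dimension at most $d$ and a matrix $M\in\R^{s\times s}$. With probability at least $1-11se^{-\ell^2/2}$, we have $\xi\ne0$ and
\begin{align*}
|\ip v\xi|&\le3\eta\|v\|\|\xi\|&&\forall v\in V,\\
|\ip v{|\xi|}|&\le3\eta\|v\|\|\xi\|&&\forall v\in V+\spn(M\xi).
\end{align*}
\end{lemma}

\begin{lemma}\label{l4}
For each $n\times n$ matrix $A\succeq0$ there is a set $\mathcal M$ of at most $4n/\eta$ matrices with the following property. For all $\lambda>0$ and $h\in\R^n$, the vector $v=(\lambda I+A)^{-1}h$ is a sum $v_1+v_2+v_3$ with
$$\|v_1\|,\|v_2\|\le\|v\|,\qquad\|v_3\|\le\eta\|v\|,$$
where each of $v_1,v_2$ is a multiple of $Mh$ for some $M\in\mathcal M$.
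\end{lemma}

We now prove Theorem~\ref{t1}.

\noindent\textbf{Proof.}

i). After $k\ge1$ steps, FW has error at most $2\kappa D^2/(k+2)$ \cite[Theorem 1]{jaggi}, and the accelerated method has error at most $2\kappa D^2/(k+1)^2$ \cite[Theorem 4.4]{fista}. So Stage 1 ends with error at most $16\kappa D^2/(K+P^2)$.

By \cite[Theorem 10.42]{beck}, $k$ steps of Stage 2 give error at most
$$(1-\sqrt{\mu/\kappa})^k\big(F(x^0)-F^*+\tfrac\mu2\|x^0-x^*\|^2\big),$$
where $x^0$ is the restart point and $x^*$ is the minimizer. By strong convexity the last factor is at most $2(F(x^0)-F^*)$. Taking $k=\lfloor P/2\rfloor$ and using $32\sqrt e<53$ gives the claim.

ii). Rescaling maps LPs to LPs and QPs to QPs, and $F$ is homogeneous of degree two. We may therefore take $D=6$ and replace $F$ by $\Phi=F/(\kappa-\mu)$. It suffices to force an error of $\varepsilon$ in dimension $n=2s(m+1)$. For larger $n$, pad $\Omega$ with zero coordinates.

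\emph{Step 1: the instance.} Draw independent vectors $\xi_0,\dots,\xi_m$ as in Lemma~\ref{l3}, with $d=2m+1$ and $s=\lceil C_0d\ell^4\eta^{-8}\rceil$. The number $\ell$ is chosen in Step 5. In block $t$ put
$$u_t=\frac{(\xi_t,-\xi_t)}{\|\xi_t\|},\qquad w_t=\frac{(|\xi_t|,|\xi_t|)}{\|\xi_t\|}.$$
If $\xi_t=0$, use a fixed coordinate vector in its place. For $\alpha,\beta\ge0$,
$$\|(\alpha u_t+\beta w_t)_-\|^2=(\alpha-\beta)_+^2,$$
so $\Phi=\Psi$ on $Z$ and on $Z_{m+1}$. Moreover $\Omega_m\subseteq Z+\delta_0\mathbb B$, $\|\nabla\Phi\|\le6$ on $3\mathbb B$, and $6\delta_0=\varepsilon$. Lemma~\ref{l1} gives
\begin{equation}\label{gap}
\min_{\Omega_m}\Phi-\min_\Omega\Phi\ge\varepsilon,
\end{equation}
with another $\varepsilon$ to spare, which we will use for Theorem~\ref{t2}.

\emph{Step 2: a simulated run.} For a query $q$ and an index $t$, let $r\le t$ be least with $\min_{\Omega_r}q=\min_{\Omega_t}q$. Let $x_t(q)$ be the minimizer of $q$ over $\Omega_r$ of least norm. The oracle returns $x_{m+1}(q)$. Note that $x_{m+1}(q)=x_t(q)$ whenever $\min_{\Omega_t}q=\min_\Omega q$.

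Append to the scheme one more round, which projects its output onto $\Omega$. Now simulate the scheme using a pointer $\tau$, initially $0$. Before a linear round, increase $\tau$ by one. Before any other round, move $\tau$ to the next link. Answer each query $q$ of the round by $x_\tau(q)$. Since
$$K+(P+1)(b+1)\le2(P+1)(b+1)=m,$$
the pointer never exceeds $m$, and there are at most $m$ rounds.

Call a query \emph{bad} if $g=-\nabla q(x_\tau(q))$ violates \eqref{orth} with $t=\tau$. If no query is bad, then Lemma~\ref{l2} and induction over the rounds show that the simulated run equals the real one. The projection of the output then lies in $\Omega_m$, and \eqref{gap} bounds the error from below. It remains to show that a bad query occurs with probability at most $1/4$.

The queries of a simulated round and its new pointer value are determined by the random seed and the blocks up to the old pointer value. Conditionally on these data, the later blocks are still independent with their original laws. Fix such data and one query of the round, and let $t$ be the new pointer value.

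\emph{Step 3: blocks on which $g$ does not depend.} If $v',v''$ are the two halves of block $r$ of a vector $v$, then
$$\ip v{u_r}=\frac{\ip{v'-v''}{\xi_r}}{\|\xi_r\|},\qquad \ip v{w_r}=\frac{\ip{v'+v''}{|\xi_r|}}{\|\xi_r\|},$$
and $\|v'\pm v''\|\le\sqrt2\|v\|$. Thus the bounds of Lemma~\ref{l3} become bounds $5\eta\|v\|$ on these inner products.

In a linear round, $g=-p$ is fixed. Applying Lemma~\ref{l3} to each block $r\ge t$ gives \eqref{orth}, outside the exceptional events of the lemma. In any other round, $t$ is a link and $g$ depends only on blocks up to $t$. The same argument, conditionally on those blocks, handles all $r>t$. Only the vector $w_t$ remains.

\emph{Step 4: the link being opened.} Condition also on all blocks $r<t$. Let $x=x_t(q)$, and assume $g\ne0$, since otherwise \eqref{orth} is trivial. By the definition of $\Omega_t$,
$$x=y+\delta'e,\qquad y\in\conv\bigcup_{r\le t}Z_r,\quad\delta'>0,\quad e\in S,$$
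with $y+\delta'S\subseteq\Omega_t$. The point $x$ maximizes $\ip g\cdot$ over $\Omega_t$, so $e$ maximizes it over $S$. With $\hat g=g/\|g\|$, this gives $\ip{\hat g}e\ge1-\eta^2/2$, and hence $\|e-\hat g\|\le\eta$.

Put $\lambda=\|g\|/\delta'$. The identity $g=-(Ax+p)$ can be written as
$$\delta'(\lambda I+A)\hat g=-(Ay+p)-\delta'A(e-\hat g).$$
Since $\|(\lambda I+A)^{-1}A\|\le1$, we obtain
\begin{equation}\label{res}
\|\hat g-v\|\le\eta,\qquad v=-\frac1{\delta'}(\lambda I+A)^{-1}(Ay+p).
\end{equation}
In particular $\|v\|\le2$.

Let $U$ be the span of $p$ and all $Au_r,Aw_r$ with $r<t$. This subspace is fixed and has dimension at most $d$. The point $y$ does not involve $w_t$, so $Ay+p\in U+\spn(Au_t)$. Take the set $\mathcal M$ of Lemma~\ref{l4}, which depends only on $A$. When $\xi_t\neq0$, the vector $MAu_t$ is a multiple of a fixed linear image of $\xi_t$. Applying Lemma~\ref{l3} once for each $M\in\mathcal M$ therefore gives
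$$|\ip z{w_t}|\le5\eta\|z\|\qquad\forall z\in MU+\spn(MAu_t),$$
outside the exceptional events. This covers the parts $v_1,v_2$ of $v$, whatever the values of $\lambda$ and $y$. Consequently
$$|\ip{\hat g}{w_t}|\le2\cdot10\eta+\sqrt2(2\eta+\eta)\le25\eta .$$

\emph{Step 5: conclusion.} There are at most $Nm$ queries, and each needs at most $m+4n/\eta$ applications of Lemma~\ref{l3}. A bad query thus occurs with probability at most
$$11Nm(m+4n/\eta)\,s\,e^{-\ell^2/2}.$$
The factor in front of the exponential is at most $N$ times a polynomial in $m,1/\eta,\ell$. So the choice $\ell^2=C\log(Nm/\eta)$ makes the bound at most $1/4$. Averaging gives one instance on which the probability over the seed alone is at most $1/4$.

Finally, \eqref{par} gives $n\le C\mathcal R_{23}^{-C}\log^2(2N)$. Undoing the scaling gives an error of at least $(\kappa-\mu)(D/6)^2\varepsilon\ge c\kappa D^2\mathcal R_{23}$. \hfill$\square$

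\subsection{More General Subproblems}
One might hope to do better with subproblems of higher degree. The next theorem shows that no fixed finite library of them suffices.

\begin{theorem}\label{t2}
Let $0\le\mu\le\kappa/2$, $\Lambda\ge2$ and $n\ge C\mathcal R_{23}^{-C}\log(N\Lambda)$. Let $\mathcal Q$ be any set of at most $e^\Lambda$ differentiable convex functions on $\R^n$. Consider schemes with $K$ linear rounds and $P$ other rounds, in which each query is an LP, a Euclidean projection of an arbitrary point, or the minimization of a member of $\mathcal Q$ over $\Omega$. There is a $\mu$-strongly convex $F$ with $\kappa$-Lipschitz gradient, known to all agents, for which the conclusion of Theorem~\ref{t1} ii) holds for all such schemes.
\end{theorem}

\noindent\textbf{Proof.} We keep the sets $\Omega_t$ and the simulated run, and change only the pairs and the cost. Rescaling and restricting to a coordinate subspace do not increase the size of $\mathcal Q$, so we again take $D=6$ and $n=2s(m+1)$.

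For each block $t$, draw a table of pairs $(u_{t,i},w_{t,i})$, $1\le i\le T$. The vector $u_{t,i}$ occupies the first half of the block and $w_{t,i}$ the second, with independent uniform entries $\pm\sqrt{2/s}$. Set
\begin{align*}
s&=\lceil8\eta^{-4}\log(8(m+1)T^2)\rceil,\\
T_0&=\lceil\Lambda+m\log T+\log(4m)\rceil .
\end{align*}
An instance selects one index $i_t$ in each block. We claim that some tables have the following two properties.
\begin{enumerate}[(a)]
\item Distinct table vectors have inner product at most $\eta^2$ in absolute value.
\item For each $q\in\mathcal Q$, each link $t\ge1$ and all $i_0,\dots,i_{t-1}$, fewer than $T_0$ choices of $i_t$ make $g=-\nabla q(x_t(q))$ satisfy $|\ip g{w_{t,i_t}}|>2\eta\|g\|$.
\end{enumerate}
By Hoeffding's inequality, (a) fails with probability at most $2(m+1)T^2e^{-\eta^4s/8}\le1/4$. For (b), recall that $\Omega_t$ does not involve $w_t$. Given all the other table entries, the $T$ events in (b) are therefore independent, and each has probability at most $2e^{-\eta^2s}$. At least $T_0$ of them occur with probability at most $(2Te^{-\eta^2s})^{T_0}\le e^{-T_0}$. There are at most $e^\Lambda mT^m$ cases, so (b) also fails with probability at most $1/4$. Fix tables with both properties.

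Let $C_t$ be the convex hull of $0$ and all $w_{t,i}$ and $u_{t,i}+w_{t,i}$. Writing $x^{(t)}$ for block $t$ of $x$, define
$$\Phi(x)=\frac12\sum_t\dist(x^{(t)},C_t)^2+\frac\gamma2\|x\|^2 .$$
Then $F=(\kappa-\mu)\Phi$ has the required regularity. For a pair $(u,w)$ in table $t$ and $\alpha,\beta\in[0,1]$,
$$(\alpha-\beta)_+-\eta^2\le\dist(\alpha u+\beta w,C_t)\le(\alpha-\beta)_+ .$$
For the upper bound, the point lies in $C_t$ if $\alpha\le\beta$, and otherwise we compare it with $\frac{\alpha+\beta}2(u+w)$. For the lower bound, the unit vector $(u-w)/2$ has inner product $\alpha-\beta$ with the point, and at most $\eta^2$ with each generator of $C_t$. As $(m+1)\eta^2\le\varepsilon$, we get $\Psi-\varepsilon\le\Phi\le\Psi$ on $Z$ and $Z_{m+1}$. Also $\|\nabla\Phi\|\le6$ on $3\mathbb B$, because $0\in C_t$. Hence \eqref{gap} still holds.

Now choose the indices $i_t$ independently and uniformly. Suppose that a unit vector has inner product greater than $2\eta$ in absolute value with $k$ vectors of one table. Summing these vectors with suitable signs and using (a) gives $4\eta^2k^2\le2k+\eta^2k^2$, so $k\le\eta^{-2}$. This replaces Lemma~\ref{l3} in Step 3, with failure probability at most $\eta^{-2}/T$ for each vector of $H_t$. It also handles $w_t$ for an LP submitted in a nonlinear round.

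For $q\in\mathcal Q$, property (b) replaces Step 4, with failure probability at most $T_0/T$. For a Euclidean projection, including the appended one, use \eqref{res} with $A=I$. The point $y$ vanishes on the second half of block $t$, so there $v$ is a multiple of the corresponding part of the fixed vector $p$. Except with probability $\eta^{-2}/T$, it follows that $|\ip{\hat g}{w_t}|\le4\eta+\sqrt2\eta$.

A bad query thus occurs with probability at most
$$Nm\big((2m+1)\eta^{-2}+T_0\big)/T .$$
This is at most $1/4$ when $T$ is a large enough polynomial in $N,m,1/\eta,\Lambda$. Then $n\le C\mathcal R_{23}^{-C}\log(N\Lambda)$, and we conclude as in Step 5. In a larger dimension, extend $F$ by $\frac\mu2\|\cdot\|^2$ on the extra coordinates. \hfill$\square$

\subsection{Different Constraints}

\begin{theorem}\label{t3}
For the constrained consensus problem of Section~\ref{s2}, the following hold.
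\begin{enumerate}[i).]
\item Algorithm~\ref{alg2} respects every agent's budget and gives
$$\max_{i,j}\|x_i-x_j\|\le31\sqrt N\,D/\sqrt\Gamma .$$
\item If $n\ge C\Gamma^C$, then for every randomized scheme with these budgets there is an instance on which $\max_{i,j}\|x_i-x_j\|\ge cD/\sqrt\Gamma$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}

i). If $T=0$, the initial points are within $2D$ of each other, which suffices. Let $T\ge1$. Condition \eqref{inner} bounds the FW gap of a quadratic with Hessian $(2/k)I$, and one projection makes this gap zero. By \cite[Theorem 2]{jaggi}, one of the first $r\ge2$ FW iterates has gap at most $\frac{27}4\cdot\frac{2D^2}{k(r+2)}$. So $14T$ LPs also achieve \eqref{inner}. An agent with $P_i<T$ has $K_i\ge\Gamma-T^2\ge14T^2$, so all budgets are respected.

Stack the local variables and put $\varphi(x)=\frac12\sum_i\|x_i-\frac1N\sum_jx_j\|^2$. This convex function has $1$-Lipschitz gradient, and $g^k=\nabla\varphi(y^k)$. Let $v$ consist of $N$ copies of a common point of the sets, so that $\varphi(v)=0$. Smoothness and convexity give
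\begin{multline*}
\varphi(x^k)\le(1-\omega_k)\varphi(x^{k-1})+\omega_k\ip{g^k}{z^k-v}\\+\tfrac12\omega_k^2\|z^k-z^{k-1}\|^2 .
\end{multline*}
By \eqref{inner},
\begin{multline*}
k\ip{g^k}{z^k-v}\le\|z^{k-1}-v\|^2-\|z^k-v\|^2\\-\|z^k-z^{k-1}\|^2+ND^2/T .
\end{multline*}
Multiply the first inequality by $k(k+1)/2$, substitute the second, and sum over $k$. This yields $\varphi(x^T)\le4ND^2/T^2$. The claim follows from $\|x_i-x_j\|^2\le4\varphi(x)$ and $T\ge\frac12\sqrt{\Gamma/15}$.

ii). Take $D=6$. Choose an agent $i$ with $K_i+P_i^2=\Gamma$, and give it the hard set of Theorem~\ref{t1} for $\mu=0$, $(K,P)=(K_i,P_i)$, and one query per round. Give every other agent the known set $\{x\ge0:\|x\|\le3\}$ and the initial point $0$. All the sets contain the nonnegative vector $\rho\sum_j(\bar u_j+\bar w_j)$.

Only the queries of agent $i$ carry information. So with probability at least $3/4$ we have $\frac12\|(x_i)_-\|^2\ge\varepsilon\ge c/\Gamma$. For $j\ne i$ we have $x_j\ge0$, and hence $\|x_i-x_j\|\ge\|(x_i)_-\|$. Rescaling finishes the proof. \hfill$\square$

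\section{Examples}\label{s4}
We give three consequences. Each concerns the worst case in high dimension, for a target error $\epsilon$ with $Q=\kappa D^2/\epsilon$ above a universal constant.

\emph{When are LPs preferable?} Let $\mu=0$, and suppose that a round of QPs takes $r\ge1$ times as long as a round of LPs. By Theorem~\ref{t1}, the condition $K+P^2=\Omega(Q)$ is necessary, and a large enough multiple of $Q$ is sufficient. The least total subproblem time is therefore
$$\Theta\big(\min\{Q,\ r\sqrt Q\}\big).$$
A pure method attains it, and the break-even ratio is of order $\sqrt Q$. This gives a worst-case criterion for reading timing comparisons such as those in \cite{chen}. Having all $N$ agents solve subproblems does not change the order.

\emph{When does mixing help?} For $0<\mu\le\kappa/2$, reaching the target requires
$$P\ge\frac1{23}\sqrt{\frac\kappa\mu}\,\log\frac{cQ}{K+P^2},$$
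and the same inequality with $2$ and $53$ in place of $1/23$ and $c$ is sufficient. Here LPs do save projections, but only inside the logarithm, and using them as a warm start achieves this saving. If $P\le\sqrt{\kappa/\mu}$, the optimal error is still $\Theta(\kappa D^2/(K+P^2))$.

\emph{Do richer models help?} Proximal Newton, quasi-Newton and reweighted least-squares steps all have the form \eqref{q}. Even with the formula \eqref{F} in hand, they cannot improve the worst-case order of accelerated Euclidean projections.

Theorem~\ref{t2} gives the same conclusion for convex polynomials of degree at most $k$ with integer coefficients of at most $\beta$ bits. For this library one can take $\Lambda=C\beta(n+1)^k$. The dimension condition is then satisfied once
$$n\ge C\mathcal R_{23}^{-C}\big(\log(2N\beta)+k\log(n+1)\big).$$

\section{Discussions}\label{s5}
We determined the joint complexity of linear and quadratic subproblems for smooth convex distributed optimization in high dimension, up to constant factors in the error and in the exponent. The results show where a successful mixed scheme must look for its advantage: in moderate dimension, in special sets, or in richer access to the set.

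The last point is a real restriction of our model. The oracle minimizes over $\Omega$ itself and returns only a minimizer. If auxiliary variables and constraints could be added, the cost \eqref{F} would be a single QP. Continuous-time dynamics such as those of \cite{chen} are covered only through implementations that solve finitely many subproblems.

Three questions remain open. First, some growth of the dimension is necessary \cite{hwp}, but our polynomial has a large degree, and we do not know the trade-off below it. Second, the constants $1/2$ and $23$ in the exponent do not match. Third, the two bounds of Theorem~\ref{t3} differ by a factor $\sqrt N$.

\section*{Appendix}
\section*{Proof of Lemma~\ref{l1}}
The points of $Z_{m+1}$ are
$$y(a)=\rho\sum_{j=0}^J(a_j\bar u_j+a_{j+1}\bar w_j),$$
with $a_0=1$ and $a_1,\dots,a_L\in[0,1]$. The set $Y_J$ consists of those with $a_L=0$. We have $\Psi(y(a))=\rho^2E(a)$, where
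$$E(a)=\sum_{j=0}^J\Big[\tfrac12(a_j-a_{j+1})_+^2+\gamma(a_j^2+a_{j+1}^2)\Big].$$
Consider the two sequences
$$a_j^\circ=\frac{\sinh\theta(L-j)}{\sinh\theta L},\qquad a_j^*=\frac{\cosh\theta(L-j)}{\cosh\theta L}.$$
For $\theta=0$, all formulas are understood as limits. Both sequences lie in $[0,1]$, are nonincreasing, and satisfy
$$a_{j-1}-2a_j+a_{j+1}=4\gamma a_j .$$
Hence $\partial_jE=0$ at both, for $1\le j\le J$. In particular $x^\circ=y(a^\circ)$ minimizes $\Psi$ over $Y_J$.

Furthermore $a_L^\circ=0$ and $\partial_LE(a^*)=0$. Euler's identity therefore gives $2E=\partial_0E=1-a_1+2\gamma=\cosh\theta-a_1$ in both cases. The two values are
$$E^\circ=\tfrac12\sinh\theta\coth\theta L,\qquad E^*=\tfrac12\sinh\theta\tanh\theta L .$$
Their difference $\Delta=E^\circ-E^*$ satisfies
$$\Delta=\frac{\sinh\theta}{\sinh2\theta L}\ge\frac{e^{-2\theta L}}{2L},\qquad\frac\Delta{E^\circ}=\frac1{\cosh^2\theta L}.$$

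The sequence $a^\circ$ is convex, so $a_j^\circ-a_{j+1}^\circ\le1-a_1^\circ\le2E^\circ$. The derivative of $\Psi$ at $x^\circ$ along $\bar w_j$ is thus
$$\rho\big(-(a_j^\circ-a_{j+1}^\circ)+2\gamma a_{j+1}^\circ\big)\ge-2\rho E^\circ .$$

Write $z\in Z$ as a convex combination of points of $Z_0,\dots,Z_m$, and let $\omega$ be the total weight on decoys. The part of $z$ in the link blocks is a point of $Y_J$ plus a nonnegative combination of the $\bar w_j$, with total coefficient at most $\rho\omega$. By convexity, this part contributes at least $\rho^2E^\circ-2\rho^2E^\circ\omega$ to $\Psi(z)$. By Cauchy--Schwarz, the $Jb$ decoy blocks contribute at least $\omega^2/(2Jb)$. Minimizing over $\omega$ gives
$$\Psi(z)\ge\rho^2E^\circ-2\rho^4(E^\circ)^2Jb .$$

Choose $\rho^2=\min\{1/L,\ \Delta/(4(E^\circ)^2Jb)\}$. Since $\min_{Z_{m+1}}\Psi\le\rho^2E^*$, the gap is at least
$$\frac{\rho^2\Delta}2=\min\Big\{\frac\Delta{2L},\frac1{8Jb\cosh^4\theta L}\Big\}\ge\frac{e^{-4\theta L}}{4L^2+8Jb},$$
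which equals $3\varepsilon$. \hfill$\square$

\section*{Proof of Lemma~\ref{l2}}
Let $r>t$ and $z\in Z_r$. If $t=t_j$, delete from $z$ its component along $w_t$ and all blocks after $t$. The result $z'$ lies in $Y_j=Z_t$. If $t_{j-1}<t<t_j$, delete all blocks from $t$ on, which leaves a point of $X_j$, and add $u_t$. Again the result $z'$ lies in $Z_t$.

In both cases $z-z'$ is a combination of at most $2L$ vectors of $H_t$, with coefficients in $[-1,1]$. By \eqref{orth},
$$h_{Z_r}(g)\le h_{Z_t}(g)+50L\eta\|g\|\le h_{Z_t}(g)+\tfrac\delta2\|g\| .$$
Since $\delta_r\le\delta_t-\delta$ and $h_S(g)\ge\|g\|/2$, we get
$$h_{Z_r+\delta_rS}(g)\le h_{Z_t+\delta_tS}(g).$$
Thus $h_\Omega(g)=h_{\Omega_t}(g)=\ip gx$, which is the optimality condition for $x$ over $\Omega$. \hfill$\square$

\section*{Proof of Lemma~\ref{l3}}
We use the following result \cite[Theorem 2.1]{rv}. If $X$ has independent coordinates with mean zero, variance one and subgaussian norm at most $\sigma$, then for any nonzero matrix $G$ and $\tau>0$,
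\begin{equation}\label{hw}
\Pr\big(\big|\|GX\|-\|G\|_F\big|>\tau\big)\le2\exp\Big(-\frac{c\tau^2}{\sigma^4\|G\|^2}\Big).
\end{equation}

Replacing $M$ by its projection onto $V^\perp$ does not change $V+\spn(M\xi)$. So assume that the range of $M$ is orthogonal to $V$. Let $r=\lceil C\ell^2\eta^{-4}\rceil$, with $C$ large enough for the use of \eqref{hw} below. For large $C_0$ we have $r\le s$.

Write $M=M_1+M_2$, where $M_1$ consists of the first $r$ terms of a singular value decomposition. Put $V'=V+\operatorname{range}M_1$. Then $\dim V'\le d+r$, and the range of $M_2$ is orthogonal to $V'$.

Let $\psi=|\xi|-\eta^2\mathbf 1$. The entries of $\xi$, and those of $\psi$, are independent, centered and bounded by one. By Hoeffding's inequality, the inner product of either vector with a fixed unit vector exceeds $\ell$ in absolute value with probability at most $2e^{-\ell^2/2}$. Apply this to orthonormal bases of $V$ and $V'$ and to the columns $c_k$ of $M_2$. Except with probability $6se^{-\ell^2/2}$,
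$$\|\Pi_V\xi\|\le\ell\sqrt d,\qquad\|\Pi_{V'}\psi\|\le\ell\sqrt{d+r},$$
and $|\ip{c_k}\psi|\le\ell\|c_k\|$ for all $k$.

Given $|\xi|$, the signs of the nonzero entries of $\xi$ are independent and uniform. We have $\ip{M_2\xi}\psi=\sum_k\xi_k\ip{c_k}\psi$. So, except with additional probability $2e^{-\ell^2/2}$,
\begin{equation}\label{num}
|\ip{M_2\xi}\psi|\le\ell^2\|M_2\|_F .
\end{equation}

Suppose $M_2\ne0$. Let $G$ be obtained from $M$ by lowering its first $r$ singular values to the $r$th. Then
$$\|M\xi\|\ge\|G\xi\|,\quad\|G\|_F\ge\|M_2\|_F,\quad\|G\|_F^2\ge r\|G\|^2 .$$
Apply \eqref{hw} with $X=\xi/\eta$, $\sigma\le C/\eta$ and $\tau=\|G\|_F/2$. Except with probability $2e^{-\ell^2/2}$,
\begin{equation}\label{den}
\|M\xi\|\ge\eta\|M_2\|_F/2 .
\end{equation}
This is trivial if $M_2=0$. Finally, Hoeffding's inequality gives $\|\xi\|\ge\eta\sqrt s/2$, except with probability $e^{-\eta^4s}\le e^{-\ell^2/2}$. The total failure probability is at most $11se^{-\ell^2/2}$.

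Assume that all these bounds hold. The first claim follows from $\ell\sqrt d\le\eta^2\sqrt s/2$. For the second, let $v=v_0+\alpha M\xi$ with $v_0\in V$. By orthogonality, $|\alpha|\|M\xi\|\le\|v\|$, and $v=v'+\alpha M_2\xi$ with $v'\in V'$ and $\|v'\|\le\|v\|$. Using \eqref{num} and \eqref{den},
$$|\ip v{|\xi|}|\le\big(\eta^2\sqrt s+\ell\sqrt{d+r}+2\ell^2/\eta\big)\|v\| .$$
For large $C_0$, the right side is at most $\frac32\eta^2\sqrt s\,\|v\|\le3\eta\|\xi\|\|v\|$. \hfill$\square$

\section*{Proof of Lemma~\ref{l4}}
Work in an eigenbasis of $A$. Let $\alpha_-$ be the largest eigenvalue that is at most $\lambda$, and $\alpha_+$ the smallest one above $\lambda$. If either does not exist, the corresponding part below is zero. For an eigenvalue $\alpha$,
$$\frac1{\lambda+\alpha}=\begin{cases}\dfrac{\lambda^{-1}}{1+\zeta\alpha/\alpha_-},&\alpha\le\lambda,\quad\zeta=\alpha_-/\lambda,\\[3mm]
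\dfrac{\alpha^{-1}}{1+\zeta'\alpha_+/\alpha},&\alpha>\lambda,\quad\zeta'=\lambda/\alpha_+,\end{cases}$$
with the convention $0/0=0$. The numbers $\zeta,\zeta'$ and the ratios that they multiply all lie in $[0,1]$.

Round $\zeta$ and $\zeta'$ up to multiples of $\eta$. This multiplies each coordinate of $v$ by a factor in $[1-\eta,1]$. Let $v_1$ and $v_2$ be the two spectral parts of the rounded vector, and let $v_3$ be the remainder. The norm bounds follow.

Up to a scalar, each of the two rounded matrices is determined by one eigenvalue and one point of $\{0,\eta,\dots,1\}$. There are at most $2n(1/\eta+1)\le4n/\eta$ such matrices, and they form the set $\mathcal M$. \hfill$\square$

\end{document}
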